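# Solving High-Reliability Chance-Constrained Models over Convex Sets without Learning the Gaussian Mixture

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a linear cost over a compact convex set in $\mathbb R^n$ subject to one linear chance constraint. Its coefficients follow an unknown Gaussian mixture, seen only through unlabeled samples. The mixture has at most $K$ components, with weights at least $w_0$ and arbitrary means and positive definite covariances. The allowed violation probability is $\epsilon\le w_0/2$. With high probability, our algorithm finds a feasible decision that costs no more than any decision that is feasible with a margin of $\delta$ standard deviations. Put $\Lambda=C_K\ln(e/\epsilon)/(w_0\delta)$, where $C_K$ depends only on $K$. The algorithm uses $\Lambda^{O(K)}n$ samples, $\Lambda^{O(K^4)}$ convex subproblems and $\Lambda^{O(K^4)}n^3$ further operations, so the power of $n$ does not depend on $K$. In contrast, a statistical query algorithm that estimates the constraint function uniformly needs tolerance $n^{-\Omega(K)}$ or $e^{\Omega(\sqrt n)}$ queries. The same lower bound holds for solving the problem with binary decisions. For $w_0/2<\epsilon<1/2$, $w_0<1/2$ and small $\delta$, the problem is NP-hard even for a known two-component mixture.

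**Key words:** chance constraints, Gaussian mixture model, data-driven optimization, fixed-parameter tractability, statistical queries.

## 1. Introduction

A chance constraint requires a random inequality to hold with a prescribed probability. Dey, Mehrotra and Subramanyam [8] consider

$$Z^\star(\theta):=\min\{c^\top x:\ x\in\mathcal X,\ \ \mathbb P[\xi^\top x\le b]\ge\theta\},\tag{1}$$

where $\xi\in\mathbb R^n$ has the distribution $\sum_k w_k\,\mathcal N(\mu_k,\Sigma_k)$. They give mixed-integer formulations and solve instances with $n=1000$, fifteen components and $\theta=0.999$. Their method takes the mixture parameters as input.

In applications these parameters must come from data. Known algorithms for learning an arbitrary mixture of $K$ Gaussians have running times whose power of $n$ grows with $K$, and there is strong evidence that this is unavoidable [9]. One might expect that solving (1) from data is equally hard. We show that, for convex $\mathcal X$ and high reliability, it is not.

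Write $\epsilon=1-\theta$ and $Q=1-\Phi$, where $\Phi$ is the standard normal distribution function. The violation probability of $x\ne0$ is

$$r(x):=\mathbb P[\xi^\top x>b]=\sum_k w_k\,Q\Big(\frac{b-\mu_k^\top x}{\sqrt{x^\top\Sigma_kx}}\Big).$$

We call the argument of $Q$ the *score* of component $k$.

**Assumption 1.** The set $\mathcal X$ is compact and convex.

**Assumption 2.** The mixture has at most $K$ components, with $w_k\ge w_0$ and $\Sigma_k\succ0$. The algorithm knows only $K$ and $w_0$, and can draw independent samples of $\xi$.

**Assumption 3.** $0<\epsilon\le w_0/2$.

Assumption 3 makes all scores of a feasible decision nonnegative. It does not make (1) convex. For example, let $n=K=2$ and $b=0$, with equal weights, $\mu_k=-ze_k-se_{3-k}$ and $\Sigma_k=e_ke_k^\top+s^4I$. As $s\downarrow0$, the violation probability tends to $Q(z)/2$ at $e_1$ and $e_2$, but to $Q(z)$ at their midpoint.

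With finite data, some tolerance is needed. We use the following one, where $\operatorname{sd}$ denotes the standard deviation under the whole mixture.

**Definition 1.** A decision $x$ has *margin* $\delta$ if $\mathbb P[\xi^\top x>b-\delta\operatorname{sd}(\xi^\top x)]\le\epsilon$.

### 1.1. Contributions

Under Assumptions 1–3, Theorem 1 gives an algorithm that, with high probability, returns a feasible decision costing no more than any decision with margin $\delta$. Its sample size is linear in $n$. The number of convex subproblems does not depend on $n$, and the remaining work is cubic in $n$. For fixed $K$, all three are polynomial in $\ln(1/\epsilon)$, $1/w_0$ and $1/\delta$. We need no separation between components, no condition number bound and no constraint qualification. Under a conditioning bound, Corollary 1 replaces the margin by a tolerance on $\theta$.

The algorithm groups the components into clusters and treats each cluster as a single Gaussian. It solves the resulting convex problem and then examines the distribution at the solution $\hat x$. Suppose that the components of a cluster look alike along $\hat x$. They can still differ in two relevant ways.

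1. Their *means* can differ in directions that are hard to find. Such differences cannot create a better decision elsewhere, because $Q$ is convex on $[0,\infty)$.
2. The *vectors* $\Sigma_k\hat x$ can differ. Such differences can create a better decision, but they cannot be hidden. They form a positive semidefinite term in a fourth-moment matrix, whose top eigenvector lets us split the cluster.

Clusters can be split at most $K-1$ times, so the process ends quickly.

Section 4 shows that the two structural restrictions are needed. In the statistical query model, the problem over $\{-1,1\}^n$ has complexity $n^{\Omega(K)}$, and so does uniform estimation of $r$ (Theorem 2). Beyond Assumption 3, the problem becomes NP-hard (Proposition 2).

These are complexity results. The constant $C_K$ is computable, but we give no explicit bound on it and make no claim about practical running times.

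### 1.2. Notation

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|y\|_S=\sqrt{y^\top Sy}$. The letter $C$ denotes positive constants that depend only on $K$. Constants hidden in exponents by $O(\cdot)$ are absolute. For $\delta\in(0,1]$, set

$$\Lambda=\frac{C_K\ln(e/\epsilon)}{w_0\delta},\qquad d=12K,\qquad \eta=\Lambda^{-34d},$$

where $C_K$ is large compared with all the constants $C$. Then $w_0\ge1/\Lambda$ and $Q(\Lambda)\le\epsilon\Lambda^{-3}$. We use the standard bounds

$$-Q'(z)/Q(z)\ge\tfrac12\quad(z\ge0),\qquad -Q'(z)/Q(z)\le\max\{z,0\}+1\quad(z\in\mathbb R).\tag{2}$$

Running times count real arithmetic operations. Drawing a normal variable or evaluating $\Phi$ has unit cost, and an eigendecomposition costs $O(n^3)$. Convex subproblems are solved exactly and counted separately.

## 2. Related Literature

For known mixtures, Hu, Sun and Zhu [14] use spatial branch-and-bound. Fathabad et al. [10] obtain conic approximations for proportional covariances in the range of Assumption 3. Dey et al. [8] allow general covariances and all $\theta$, and prove convergence under a constraint qualification. Dey and Mehrotra [7] hedge against estimation error with a Wasserstein ball around a nominal mixture, which is again an input.

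Scenario and sample average methods [4, 18] work directly from data. They need at least of order $1/\epsilon$ samples, and the sample average problem is a mixed-integer program. Lam and Li [17] reduce the data requirement for regular parametric families, starting from a maximum likelihood fit. Convex approximations such as conditional value-at-risk [21] are tractable but conservative.

General mixtures can be learned in polynomial time for each fixed $K$ [2, 15, 19], with a degree that grows with $K$. A fixed degree is possible under extra structure, for example for separated centered mixtures [1]. Diakonikolas, Kane and Stewart [9] prove an $n^{\Omega(K)}$ statistical query lower bound using mixtures that look Gaussian except in one hidden direction. Bruna et al. [3] give cryptographic evidence of hardness. We know of no earlier global guarantee for (1) from samples of a general mixture in which the power of $n$ is independent of $K$.

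Several of our tools have precedents.

- Counting sign changes of Gaussian sums comes from Kalai, Moitra and Valiant [15], and recursive splitting of mixtures from [2, 19].
- Clustering across scales follows Heinrich and Kahn [13].
- The induction on the number of terms in Appendix A is in the style of the Turán–Nazarov inequality [20].
- Finding a new direction from a weighted second-moment matrix is used for other learning problems in [5, 6].
- Theorem 2 applies the construction of [9] and the correlation argument of [11].

The new ingredient is the alternative in Lemmas 5 and 6: a convex subproblem either leads to a near-optimal decision or reveals how to split a cluster.

## 3. An Algorithm That Works from Samples

### 3.1. Normalization and Moment Queries

Fix a failure probability $\beta\in(0,1/2]$. Let $\hat m$ and $\hat\Sigma$ be the mean and covariance of $\lceil\Lambda^3(n+\ln(1/\beta))\rceil$ samples. With an independent $g\sim\mathcal N(0,I)$, define

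$$\zeta=\tfrac{\sqrt{w_0}}{4}\hat\Sigma^{-1/2}(\xi-\hat m)+\Lambda^{-3}g,\qquad y(x)=\tfrac4{\sqrt{w_0}}\hat\Sigma^{1/2}x,\qquad t(x)=b-\hat m^\top x .$$

Apart from the added noise, the event $\xi^\top x>b$ is the event $\zeta^\top y(x)>t(x)$. The *normalized image* of $x\neq0$ is $(y(x),t(x))/\|y(x)\|$. Put $\tilde r(y,t)=\mathbb P[\zeta^\top y>t]$.

The vector $\zeta$ is a Gaussian mixture with the same weights. From here through Theorem 1, $\mu_k$ and $\Sigma_k$ denote its parameters.

**Lemma 1.** With probability at least $1-\beta/2$, the following hold.

(a) $\|\mu_k\|\le1$ and $\Lambda^{-6}I\preceq\Sigma_k\preceq I$ for all $k$.

(b) If the normalized image of $x$ satisfies $\tilde r\le\epsilon$, then $r(x)\le\epsilon$.

(c) If $x^*\ne0$ has margin $\delta$ and normalized image $(y^*,t^*)$, then there are $z_k^*\in[0,\Lambda+1]$ with

$$t^*\ge\mu_k^\top y^*+z_k^*\|y^*\|_{\Sigma_k}+\frac1{4\Lambda}\quad\text{for all }k,\qquad\sum_kw_kQ(z_k^*)\le\Big(1-\frac1{5\Lambda}\Big)\epsilon.\tag{3}$$

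*Proof.* See Appendix A. ∎

We assume from now on that this event holds. The algorithm makes no further use of the distribution except through the matrices

$$M_{ij}(u,y)=\mathbb E\big[(u^\top\zeta)^i(y^\top\zeta)^j\,\tilde\zeta\tilde\zeta^\top\big],\qquad\tilde\zeta=(1,\zeta),\quad 0\le i\le d,\quad 0\le j\le2,$$

where $\|u\|,\|y\|\le1$. Their norms are at most $C$.

**Lemma 2.** For fixed $u,y,i,j$, a batch of $N=\Lambda^{O(K)}(n+\ln(1/\beta'))$ samples yields, in $O(Nn^2)$ operations, an estimate of $M_{ij}(u,y)$ with error at most $\eta$, with probability at least $1-\beta'$.

*Proof.* See Appendix A. ∎

In Sections 3.2 and 3.3 we assume that all estimates have this accuracy.

### 3.2. Separating Clusters along One Direction

The following inequality lets us isolate a group of components. The components within the group may be arbitrarily close to each other.

**Proposition 1.** Let $f(s)=\sum_{k=1}^mp_k(s)e^{\alpha_ks+v_ks^2/2}$, where $m\le2K$, the $p_k$ are real polynomials of degree at most four, $|\alpha_k|\le1$ and $0\le v_k\le1$. Let $0<\gamma\le1$. Suppose that $\max\{|\alpha_k-\alpha_l|,|v_k-v_l|\}\ge\gamma$ whenever $k\in A$ and $l\notin A$. Then

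$$\Big|\sum_{k\in A}p_k(0)\Big|\le C\gamma^{-d}\max_{0\le j\le d}|f^{(j)}(0)|.$$

*Proof.* See Appendix A. ∎

A *cluster* is a nonempty set $A$ of components. Put $w_A=\sum_{k\in A}w_k$ and $\pi_k=w_k/w_A$ for $k\in A$. Let $\mathbb E_k$ denote expectation under component $k$, and let $\mathbb E_A=\sum_{k\in A}\pi_k\mathbb E_k$. The cluster has mean and covariance

$$\mu_A=\sum_{k\in A}\pi_k\mu_k,\qquad S_A=\sum_{k\in A}\pi_k\big(\Sigma_k+(\mu_k-\mu_A)(\mu_k-\mu_A)^\top\big).$$

The distance between two components along $u$ is

$$\Delta_u(k,l)=\max\{|(\mu_k-\mu_l)^\top u|,\ |u^\top(\Sigma_k-\Sigma_l)u|\}.$$

A partition $\mathcal P$ of the components is *$\gamma$-separated along $u$* if $\Delta_u(k,l)\ge\gamma$ whenever $k$ and $l$ lie in different clusters.

**Lemma 3.** Let $\|u\|\le1$, and let $\mathcal P$ be $\Lambda^{-29}$-separated along $u$. For each $A\in\mathcal P$ there is a polynomial $\psi_A$ of degree at most $d$, with coefficients bounded by $\Lambda^{30d}$, such that

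$$\mathbb E[\psi_A(u^\top\zeta)P(\zeta)]=\mathbb E_A[P(\zeta)]$$

for every polynomial $P$ of degree at most four.

*Proof.* Take $\alpha_k=\mu_k^\top u$ and $v_k=u^\top\Sigma_ku$. By Proposition 1, the linear functional $(p_k)_k\mapsto\sum_{k\in A}p_k(0)$ factors through $(f^{(j)}(0))_{j\le d}$. By the Hahn–Banach theorem it equals $\sum_j a_jf^{(j)}(0)$ for some $a$ with $\sum_j|a_j|\le C\Lambda^{29d}$.

Apply this to $f(s)=\mathbb E[P(\zeta)e^{su^\top\zeta}]$. Here $p_k(s)=w_k\mathbb E_k[P(\zeta+s\Sigma_ku)]$ and $f^{(j)}(0)=\mathbb E[(u^\top\zeta)^jP(\zeta)]$. So $\psi_A(s)=w_A^{-1}\sum_ja_js^j$ has the required properties. ∎

Proposition 1 also gives a feasibility test. Consider the univariate mixtures with at most $K$ components, weights at least $w_0$, means in $[-1,1]$ and variances in $[\Lambda^{-6},1]$. They include the law of $\zeta^\top y$ for every unit vector $y$. Fix a net of $\Lambda^{O(K^2)}$ such mixtures that approximates the first $d$ moments of each to within $\eta$.

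To **test** $(y,t)$ with $\|y\|=1$, read estimates of the first $d$ moments of $\zeta^\top y$ from $M_{i0}(y,y)$. Choose $G$ in the net whose moments are within $2\eta$ of these. Accept if $G((t,\infty))\le(1-\frac1{12\Lambda})\epsilon$.

**Lemma 4.** The test accepts if $\tilde r(y,t)\le(1-\frac1{6\Lambda})\epsilon$, and rejects if $\tilde r(y,t)>\epsilon$.

*Proof.* Pool the components of $G$ and of the law of $\zeta^\top y$. Link two of them if both their means and their variances differ by less than $\Lambda^{-29}$, and form the connected groups.

Apply Proposition 1 to the difference of the two moment generating functions. The weights that the two mixtures give to any group differ by at most $C\Lambda^{29d}\eta\le\Lambda^{-3}$. A nonzero weight is at least $1/\Lambda$. Hence both weights are positive, and their ratio in either order is at most $1+\Lambda^{-2}$.

Two components of one group have scores $z,z'$ at $t$ with $|z-z'|\le(1+|z'|)\Lambda^{-22}$. It follows that

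$$Q(z')\le(1+\Lambda^{-2})Q(z)+Q(\Lambda).$$

Indeed, this is trivial for $z'>\Lambda$, follows from (2) for $|z'|\le\Lambda$, and follows from $z\le-\Lambda/2$ for $z'<-\Lambda$.

Summing over groups, each of $G((t,\infty))$ and $\tilde r(y,t)$ is at most $1+3\Lambda^{-2}$ times the other, plus $\epsilon\Lambda^{-3}$. Both claims follow. ∎

### 3.3. Convex Subproblems and Their Refinement

The algorithm does not know the partition or the polynomials $\psi_A$, so it tries all candidates from finite sets:

- $\Psi$ consists of the polynomials of degree at most $d$ whose coefficients are multiples of $\eta$ in $[-\Lambda^{30d},\Lambda^{30d}]$.
- $\mathcal Z$ consists of the multiples of $\Lambda^{-8}$ in $[0,\Lambda+1]$.
- $\mathcal H=\{0,1,\dots,2K^2\}^3/(6K^2)$.

Given $u$ and $\psi_a\in\Psi$, let $\hat{\mathbb E}_a[\,\cdot\,]$ be the estimate of $\mathbb E[\psi_a(u^\top\zeta)\,\cdot\,]$ obtained by linearity from the estimates of $M_{ij}$. Define

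$$\hat\mu_a=\hat{\mathbb E}_a[\zeta],\qquad\hat S_a=\hat{\mathbb E}_a[\zeta\zeta^\top]-\hat\mu_a\hat\mu_a^\top,$$

$$\hat T_a(y)=\hat{\mathbb E}_a\Big[\big((y^\top\zeta-y^\top\hat\mu_a)^2-y^\top\hat S_ay\big)\zeta\zeta^\top\Big]-2\hat S_ayy^\top\hat S_a.\tag{4}$$

For a vector $z\ge0$, the convex subproblem is

$$\min\big\{c^\top x:\ x\in\mathcal X,\ \ \hat\mu_a^\top y(x)+z_a\|y(x)\|_{\hat S_a}\le t(x)\ \text{ for all }a\big\}.\tag{5}$$

It is a second-order cone program when $\mathcal X$ is a polytope.

**Algorithm 1.** Let $\mathcal U_1=\{0\}$. Let $\mathcal L=\{0\}$ if $0\in\mathcal X$ and $b\ge0$, and let $\mathcal L=\emptyset$ otherwise. In each round $\ell=1,\dots,K$, carry out the following steps for every $u\in\mathcal U_\ell$, $m\le K$, $(\psi_1,\dots,\psi_m)\in\Psi^m$ and $z\in\mathcal Z^m$.

1. Compute $\hat\mu_a$ and $\hat S_a$ for $a\le m$. Skip this choice unless all $\hat S_a\succ0$.
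2. Solve (5). Skip this choice if (5) is infeasible or the returned minimizer $\hat x$ is $0$.
3. Test the normalized image $(y,t)$ of $\hat x$. If it is accepted, add $\hat x$ to $\mathcal L$.
4. For each $a$, find a unit eigenvector $h_a$ for the largest eigenvalue of $\hat T_a(y)$. Add $\lambda_1u+\lambda_2y+\lambda_3h_a$ to $\mathcal U_{\ell+1}$ for all $\lambda\in\mathcal H$.

Return a cheapest element of $\mathcal L$, if there is one. Each round uses one fresh batch of samples for Step 1 and another for Steps 3–4.

All vectors in $\mathcal U_\ell$ lie in the unit ball. Suppose that $\mathcal P$ is $\Lambda^{-29}$-separated along $u$. The *correct guess* for $(u,\mathcal P)$ consists of the polynomials $\psi_A$ of Lemma 3, with coefficients rounded toward zero to multiples of $\eta$. We then index the estimates by $A\in\mathcal P$.

Let $T_A(y)$ be (4) with $\mathbb E_A,\mu_A,S_A$ in place of their estimates. Rounding and sampling contribute errors of at most $C\Lambda^{30d}\eta$. Thus the correct guess satisfies

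$$\|\hat\mu_A-\mu_A\|,\quad\|\hat S_A-S_A\|,\quad\|\hat T_A(y)-T_A(y)\|\ \le\ \Lambda^{-40}.\tag{6}$$

In particular, $\frac14\Lambda^{-6}I\preceq\hat S_A\preceq3I$.

**Definition 2.** A cluster $A$ is *flat* at a unit vector $y$ if, for all $k,l\in A$,

$$|(\mu_k-\mu_l)^\top y|\le\Lambda^{-12}\quad\text{and}\quad\|(\Sigma_k-\Sigma_l)y\|\le\Lambda^{-12}.$$

The means of a flat cluster may be far apart in other directions. The next lemma shows that this does no harm.

Fix $x^*\in\mathcal X\setminus\{0\}$ with margin $\delta$, take $z_k^*$ from (3), and put $z_A^*=\sum_{k\in A}\pi_kz_k^*$. Convexity of $Q$ on $[0,\infty)$ gives

$$\sum_{A\in\mathcal P}w_AQ(z_A^*)\le\Big(1-\frac1{5\Lambda}\Big)\epsilon.\tag{7}$$

Averaging (3) over $A$, dropping the nonnegative norm terms and using (6) gives

$$t^*\ge\hat\mu_A^\top y^*+\frac1{5\Lambda}.\tag{8}$$

**Lemma 5.** Take the correct guess, and let $0\le z_A\le z_A^*$ for all $A$. Let $\hat x\ne0$ be feasible in (5), with normalized image $(y,t)$. Suppose that every cluster is flat at $y$.

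(a) Some point of the segment $[\hat x,x^*]$ is feasible in (5) with every $z_A$ increased by $\Lambda^{-8}$.

(b) If $z_A\ge z_A^*-\Lambda^{-8}$ for all $A$, then $\tilde r(y,t)\le(1-\frac1{6\Lambda})\epsilon$.

*Proof.* For $k\in A$, flatness, the formula for $S_A$ and (6) give

$$|(\hat\mu_A-\mu_k)^\top y|\le2\Lambda^{-12},\qquad\|\hat S_Ay-\Sigma_ky\|\le4\Lambda^{-12}.\tag{9}$$

(a) Let $\nu_A=\hat S_Ay/\|y\|_{\hat S_A}$ be the gradient of $\|\cdot\|_{\hat S_A}$ at $y$. Both $\|y\|_{\hat S_A}$ and $\|y\|_{\Sigma_k}$ are at least $\Lambda^{-3}/2$. Hence (9) shows that $\nu_A$ is within $C\Lambda^{-3}$ of $\Sigma_ky/\|y\|_{\Sigma_k}$. By the Cauchy–Schwarz inequality,

$$\|y^*\|_{\Sigma_k}\ge\frac{y^{*\top}\Sigma_ky}{\|y\|_{\Sigma_k}}\ge\nu_A^\top y^*-C\Lambda^{-3}.$$

Insert this in (3), where $0\le z_k^*\le\Lambda+1$, and average over $k\in A$. The result is

$$t^*\ge\hat\mu_A^\top y^*+z_A^*\,\nu_A^\top y^*+\frac1{5\Lambda}.\tag{10}$$

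Taking a convex combination with (8), we see that (10) also holds with $z_A$ in place of $z_A^*$.

Put $s=\Lambda^{-6}$ and $(y',t')=(y,t)+s(y^*,t^*)$. Concavity of the square root gives

$$\|y'\|_{\hat S_A}\le\|y\|_{\hat S_A}+s\,\nu_A^\top y^*+\frac{s^2\|y^*\|^2_{\hat S_A}}{2\|y\|_{\hat S_A}}\le\|y\|_{\hat S_A}+s\,\nu_A^\top y^*+3\Lambda^{-9}.$$

Since $\hat x$ is feasible in (5),

$$\hat\mu_A^\top y'+z_A\|y'\|_{\hat S_A}-t'\le-\tfrac15\Lambda^{-7}+3(\Lambda+1)\Lambda^{-9}\le-\tfrac16\Lambda^{-7}.$$

Increasing $z_A$ by $\Lambda^{-8}$ adds at most $2\Lambda^{-8}$ to the left side, which therefore stays negative.

The map $x\mapsto(y(x),t(x))$ is affine. So $(y',t')$ is a positive multiple of the image of a point of $[\hat x,x^*]$. That point lies in $\mathcal X$ by Assumption 1, and the conic constraints are positively homogeneous in $(y,t)$.

(b) By (9) and feasibility, the score of $k\in A$ satisfies

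$$\frac{t-\mu_k^\top y}{\|y\|_{\Sigma_k}}\ge z_A(1-4\Lambda^{-6})-2\Lambda^{-9}\ge z_A^*-\Lambda^{-4}.$$

By (2), $\tilde r(y,t)\le e^{(\Lambda+2)\Lambda^{-4}}\sum_Aw_AQ(z_A^*)$. Now apply (7). ∎

When flatness fails, Step 4 finds a direction that separates a finer partition.

**Lemma 6.** There is $c_0\in(0,1]$, depending only on $K$, with the following property. Let $\mathcal P$ be $\gamma$-separated along $u$, where $\Lambda^{-29}\le\gamma\le\Lambda^{-28}/K$, and take the correct guess. Suppose that some cluster is not flat at the vector $y$ of Step 3. Then a partition with one more cluster is $c_0\gamma$-separated along one of the vectors added in Step 4.

*Proof.* Let $A$ be a cluster that is not flat. Put $h=h_A$ and $u_\lambda=\lambda_1u+\lambda_2y+\lambda_3h$. Let $D(k,l)$ be the largest absolute coefficient of the two polynomials

$$\lambda\mapsto(\mu_k-\mu_l)^\top u_\lambda,\qquad\lambda\mapsto u_\lambda^\top(\Sigma_k-\Sigma_l)u_\lambda .$$

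Then $D$ is a pseudometric, and $D\ge\max\{\Delta_u,\Delta_y\}$.

We claim that $D(k,l)\ge\Lambda^{-28}$ for some $k,l\in A$. We may assume that $\Delta_y\le\Lambda^{-28}$ on $A$, since otherwise the claim is immediate. Put $g_k=\Sigma_ky$. Gaussian integration by parts gives

$$\mathbb E_k\Big[\big((y^\top\zeta-y^\top\mu_k)^2-y^\top\Sigma_ky\big)\zeta\zeta^\top\Big]=2g_kg_k^\top .$$

For each $k\in A$, the numbers $y^\top\mu_A$ and $y^\top S_Ay$ are within $2\Lambda^{-28}$ of $y^\top\mu_k$ and $y^\top\Sigma_ky$. Also $\|S_Ay-\sum_{k\in A}\pi_kg_k\|\le2\Lambda^{-28}$. Together with (6), this yields

$$\|\hat T_A(y)-2W\|\le C\Lambda^{-28},\qquad W:=\sum_{k<l,\ k,l\in A}\pi_k\pi_l\,(g_k-g_l)(g_k-g_l)^\top.\tag{11}$$

Since $A$ is not flat, some pair has $\|g_k-g_l\|>\Lambda^{-12}$. The terms of $W$ are positive semidefinite and each $\pi_k\ge1/\Lambda$, so $\|W\|\ge\Lambda^{-26}$. By (11), $h^\top Wh\ge\Lambda^{-26}/2$. Some pair in $A$ therefore has $|h^\top(\Sigma_k-\Sigma_l)y|\ge\Lambda^{-13}$. This is half the absolute coefficient of $\lambda_2\lambda_3$, which proves the claim.

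Order the members of $A$ by their $D$-distance from one member of this pair. Some consecutive gap is at least $\Lambda^{-28}/K\ge\gamma$. Splitting $A$ at that gap gives a partition in which $D\ge\gamma$ between different clusters.

It remains to choose $\lambda$. Take at most $K^2$ polynomials of degree at most two in three variables, each with largest absolute coefficient $1$. Their product is nonzero and has degree at most $2K^2$, so it does not vanish on all of $\mathcal H$. By compactness, there is $c_0>0$ such that, for every such family, all its members have absolute value at least $c_0$ at some common point of $\mathcal H$. Apply this to the normalized polynomials that attain $D(k,l)$. We obtain $\lambda\in\mathcal H$ with $\Delta_{u_\lambda}\ge c_0D$ for all pairs. ∎

### 3.4. Global Optimality Guarantee

**Theorem 1.** Let Assumptions 1–3 hold, and let $\delta\in(0,1]$ and $\beta\in(0,1/2]$. With probability at least $1-\beta$, Algorithm 1 has both of the following properties.

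(i) Any returned decision is feasible in (1).

(ii) For every $x^*\in\mathcal X$ with margin $\delta$, a decision of cost at most $c^\top x^*$ is returned.

The algorithm uses $\Lambda^{O(K)}(n+\ln(1/\beta))$ samples, $\Lambda^{O(K^4)}$ subproblems of the form (5), and $\Lambda^{O(K^4)}n^2(n+\ln(1/\beta))$ further operations.

*Proof.* We have $|\Psi|=\Lambda^{O(K^2)}$. Each direction therefore generates $\Lambda^{O(K^3)}$ subproblems and new directions, and $K$ rounds give $\Lambda^{O(K^4)}$ in total.

The vectors in a moment query are independent of the batch that answers it. Apply Lemma 2 with $\beta'=\beta\Lambda^{-O(K^4)}$, and take a union bound over all queries and the event of Lemma 1. With probability at least $1-\beta$, that event holds and all estimates are accurate. The resource bounds follow from these counts.

Property (i) follows from Lemmas 4 and 1(b), since $0$ is feasible whenever it is placed in $\mathcal L$.

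For (ii), if $x^*=0$ then $x^*\in\mathcal L$. So let $x^*\ne0$, and suppose that $\mathcal L$ never receives a decision of cost at most $c^\top x^*$. We show by induction that, in each round $\ell$, a partition with $\ell$ clusters is $\gamma_\ell$-separated along some $u\in\mathcal U_\ell$, where

$$\gamma_\ell=c_0^{\ell-1}\Lambda^{-28}/K\ge\Lambda^{-29}.$$

For $\ell=1$, take the trivial partition.

Given such $u$ and $\mathcal P$, take the correct guess. Consider the grid vectors $z\le(z_A^*)_A$ for which (5) has optimal value at most $c^\top x^*$. By (8), $z=0$ is one of them. Choose a coordinatewise maximal one, and let $\hat x$ be the minimizer returned for it. Then $\hat x\ne0$, since otherwise $b\ge0$ and $\hat x\in\mathcal L$. Let $(y,t)$ be its normalized image.

Suppose that all clusters are flat at $y$. Every point of $[\hat x,x^*]$ costs at most $c^\top x^*$. So Lemma 5(a) and the maximality of $z$ force $z_A\ge z_A^*-\Lambda^{-8}$ for all $A$. By Lemmas 5(b) and 4, $\hat x$ is added to $\mathcal L$, a contradiction.

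Hence some cluster is not flat, and Lemma 6 gives the next step of the induction. By round $K$ at the latest, all clusters are singletons. Singletons are flat, which is the final contradiction. ∎

The margin becomes a tolerance on $\theta$ when the components are not too thin relative to the whole mixture.

**Corollary 1.** Let Assumptions 1–3 hold. Suppose also that every component covariance of $\xi$ is $\succeq\operatorname{Cov}(\xi)/\kappa$ for a known $\kappa\ge1$. Let $0<\tau<\epsilon$, suppose that (1) is feasible at level $\theta+\tau$, and take

$$\delta=\frac{\tau}{2\epsilon\sqrt\kappa\,\big(2+\sqrt{2\ln(4/\tau)}\big)}.$$

With probability at least $1-\beta$, Algorithm 1 returns a feasible $\hat x$ with $Z^\star(\theta)\le c^\top\hat x\le Z^\star(\theta+\tau)$.

*Proof.* It suffices to show that $r(x)\le\epsilon-\tau$ implies margin $\delta$. This is clear for $x=0$. Otherwise, lowering $b$ by $\delta\operatorname{sd}(\xi^\top x)$ lowers each score by at most $\delta\sqrt\kappa\le1$.

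Put $L=1+\sqrt{2\ln(4/\tau)}$. Components with score above $L$ then contribute at most $Q(L-1)\le\tau/4$. By (2), the contribution of the others grows by a factor of at most $e^{\tau/(2\epsilon)}$. Finally, $(\epsilon-\tau)e^{\tau/(2\epsilon)}\le\epsilon-\tau/2$. ∎

## 4. Limits of the Approach

A *statistical query* (SQ) algorithm with tolerance $\tau$ submits functions $\varphi:\mathbb R^n\to[-1,1]$ and receives $\mathbb E\varphi(\xi)$ up to an arbitrary error of at most $\tau$. Answering one such query by averaging takes about $\tau^{-2}$ samples.

For mixtures with mean zero and identity covariance, Algorithm 1 is an SQ algorithm. Take $\hat m=0$ and $\hat\Sigma=I$, and query each entry of $M_{ij}$ to accuracy $\eta/(n+1)$. The queries are made bounded by truncating as in Lemma 2 and clipping the entries of $\tilde\zeta\tilde\zeta^\top$ at $\pm\Lambda^2n$; the added noise is averaged out inside the query. This takes $\Lambda^{O(K^4)}n^2$ queries of tolerance $\Lambda^{-O(K)}n^{-2}$.

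On the same class of mixtures, two closely related tasks are much harder.

**Theorem 2.** For every $K\ge2$ there are constants $w_0$, $\epsilon\le w_0/2$, $b_0$ and $C$ such that the following holds for all large $n$, with $b=b_0\sqrt n$. Consider the mixtures that satisfy Assumption 2 and have mean zero, identity covariance and all $\Sigma_k\succeq I/2$. An SQ algorithm with tolerance $Cn^{-K/4}$ needs at least $e^{\sqrt n/5}$ queries to do either of the following with probability at least $2/3$ on every such mixture:

(a) output a function $\hat r$ with $|\hat r(x)-r(x)|\le\frac14\max\{r(x),\epsilon\}$ for all $x\in[-1,1]^n$;

(b) achieve properties (i) and (ii) of Theorem 1 for $\mathcal X=\{-1,1\}^n$ and $\delta=1$.

*Proof.* We use the construction of [9]. Let $Y$ be distributed according to the $K$-point Gauss–Hermite rule, so that its first $2K-1$ moments are those of $\mathcal N(0,1)$. Let $w_0$ be its smallest weight. For a unit vector $u$, let $F_u$ be the law of

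$$Yu/\sqrt2+(I-uu^\top/2)^{1/2}g,\qquad g\sim\mathcal N(0,I)\text{ independent of }Y.$$

Both $F_u$ and $F_0=\mathcal N(0,I)$ belong to the class.

Along $u$, the components of $F_u$ have variance $1/2$. So we can fix $b_0$ with $Q(b_0)\le w_0$ and $F_u[u^\top\xi>b_0-1]\le Q(b_0)/4$. Set $\epsilon=Q(b_0)/2$.

Under $F_0$, every $x\in\{-1,1\}^n$ has $r(x)=2\epsilon$. Under $F_u$ with $\sqrt n\,u\in\{-1,1\}^n$, the decision $\sqrt n\,u$ has margin $1$ and violation probability at most $\epsilon/2$. Either task therefore distinguishes $F_0$ from every such $F_u$.

By Hoeffding's inequality and a union bound, there is a set $U$ of $\lfloor e^{\sqrt n/4}\rfloor$ such vectors whose pairwise inner products are at most $n^{-1/4}$ in absolute value. In terms of the orthonormal Hermite polynomials $H_j$,

$$L_u:=\frac{dF_u}{dF_0}-1=\sum_{j\ge2K}a_jH_j(u^\top\xi),\qquad\chi:=\sum_ja_j^2<\infty .$$

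Thus $\mathbb E_{F_0}L_u^2=\chi$, and $|\mathbb E_{F_0}L_uL_{u'}|\le\chi n^{-K/2}$ for distinct $u,u'\in U$.

Let $\tau^2=2\chi n^{-K/2}$. Suppose that a query $\varphi$ has $|\mathbb E_{F_0}\varphi L_u|>\tau$ for $p$ elements $u\in U$. Applying the Cauchy–Schwarz inequality to a signed sum of these $L_u$ gives

$$p^2\tau^2\le p\chi+p^2\chi n^{-K/2},$$

so $p\le n^{K/2}$.

Now answer every query by its expectation under $F_0$. After $N$ queries, these answers are valid for all but $Nn^{K/2}$ of the distributions $F_u$, $u\in U$. Success with probability $2/3$ under $F_0$ and under each $F_u$ requires $Nn^{K/2}\ge|U|/3$. For large $n$, this gives $N\ge e^{\sqrt n/5}$. ∎

For $K>8$ and large $n$, Algorithm 1 thus solves (1) over convex sets using polynomially many queries, at a tolerance at which $r$ cannot be estimated uniformly with polynomially many queries.

The constant $1/2$ in Assumption 3 cannot be increased. The reason is the familiar hardness of maximizing a convex quadratic.

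**Proposition 2.** Fix $w_0<1/2$ and $\epsilon\in(w_0/2,1/2)$. There is $\delta>0$ for which it is NP-hard to distinguish instances of (1) that have a decision with margin $\delta$ from infeasible instances. This holds for a known two-component mixture with weights at least $w_0$, and with $\mathcal X$ a box.

*Proof.* There are constants $0<a_1<a_2<1$ for which it is NP-hard to distinguish graphs whose maximum cut contains at least a fraction $a_2$ of the edges from those where it contains at most a fraction $a_1$ [12].

Given a graph with $n$ vertices and edge set $E$, let $\mathcal X=\{1\}\times[-1,1]^n$ and $b=0$. Give both components the covariance $\Sigma$ defined by

$$x^\top\Sigma x=x_0^2+\frac1n\sum_{i=1}^n x_i^2+\frac1{4|E|}\sum_{ij\in E}(x_i-x_j)^2 .$$

The maximum of this form over $\mathcal X$ is $2$ plus the maximum cut fraction.

Choose $w_1\in(\epsilon,2\epsilon)\cap[w_0,1-w_0]$. Since $1/2<\epsilon/w_1<1$, there is $m>0$ with

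$$w_1\Phi\big(m/\sqrt{2+a_2}\big)<\epsilon<w_1\Phi\big(m/\sqrt{2+a_1}\big).$$

Take the means $me_0$ and $-Me_0$. If the maximum cut fraction is at most $a_1$, the first component alone makes every decision infeasible. If it is at least $a_2$, a maximum cut gives a decision with margin $\delta$, provided that $M$ is a large constant and $\delta$ is then a small constant. ∎

## 5. Conclusion

For convex feasible sets and $\theta\ge1-w_0/2$, a Gaussian mixture chance-constrained problem can be solved globally, up to a margin, from unlabeled samples. The power of the dimension in the running time is independent of the number of components. This is possible because the differences between components that are hard to detect cannot hide a better decision.

Three questions remain open. We do not know whether the enumeration in Algorithm 1 can be replaced by a practical procedure. We also do not know whether the dependence on $\kappa$ in Corollary 1 can be made logarithmic. Finally, for lower reliability levels, a similar running time might be possible if the violation probability may exceed $\epsilon$ by a constant factor.

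## Appendix A. Proofs

**Proof of Lemma 1.** Let $m$ and $\Sigma$ be the mean and covariance of $\xi$. The components of $\Sigma^{-1/2}(\xi-m)$ have means of norm at most $w_0^{-1/2}$ and covariances $\preceq I/w_0$. This vector is therefore isotropic, with sub-Gaussian norm $O(w_0^{-1/2})$.

For such vectors, $O(w_0^{-2}(n+\ln(1/\beta)))$ samples give, with probability at least $1-\beta/2$,

$$\|\Sigma^{-1/2}(\hat m-m)\|\le1,\qquad\Sigma/2\preceq\hat\Sigma\preceq2\Sigma$$

[22, Chapter 4]. Before the noise is added, the components of $\zeta$ then have means of norm at most $1/\sqrt2$ and covariances $\preceq I/8$, and the total covariance is $\succeq w_0I/32$. This proves (a).

For (b), Assumption 3 and $\tilde r\le\epsilon$ make every score nonnegative. Removing the noise reduces the variances, so it can only increase these scores.

For (c), let $\sigma_k$ be the standard deviation of component $k$ along $y^*$ without the noise. Then $\|y^*\|_{\Sigma_k}\le\min\{1,\sigma_k+\Lambda^{-3}\}$. In normalized units, the margin is at least $\delta\sqrt{w_0/32}\ge1/\Lambda$. Hence the numbers

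$$z_k=(t^*-1/\Lambda-\mu_k^\top y^*)/\sigma_k$$

satisfy $\sum_kw_kQ(z_k)\le\epsilon$, and they are nonnegative by Assumption 3.

Put $z_k^*=\min\{z_k,\Lambda\}+1/(2\Lambda)$. Then

$$z_k^*\|y^*\|_{\Sigma_k}\le z_k\sigma_k+\Lambda^{-2}+1/(2\Lambda),$$

which gives the first inequality in (3). By (2),

$$\sum_kw_kQ(z_k^*)\le e^{-1/(4\Lambda)}(\epsilon+Q(\Lambda)),$$

which gives the second. ∎

**Proof of Lemma 2.** Average $(u^\top\zeta)^i(y^\top\zeta)^j\tilde\zeta\tilde\zeta^\top$ over the batch, replacing a term by zero if $|u^\top\zeta|>\Lambda$ or $|y^\top\zeta|>\Lambda$. By Lemma 1(a) and the Cauchy–Schwarz inequality, the bias has norm at most $Ce^{-(\Lambda-1)^2/4}\le\eta/2$.

For each unit $v\in\mathbb R^{n+1}$, the quadratic form of a truncated term at $v$ has sub-exponential norm $O(\Lambda^{d+2})$. Apply Bernstein's inequality [22, Chapter 2] at every point of a $1/4$-net of the unit sphere, of size at most $9^{n+1}$. The sampling error is at most $\eta/2$, with probability at least $1-\beta'$, once $N\ge C\Lambda^{2d+4}\eta^{-2}(n+\ln(1/\beta'))$. ∎

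**Proof of Proposition 1.** For a real exponent $q(s)=\alpha s+vs^2/2$, put $|q|=\max\{|\alpha|,|v|^{1/2}\}$. This satisfies the triangle inequality, and $|q(\rho\,\cdot)|=\rho|q|$ for $\rho>0$.

A *sum* is a function $f=\sum_kp_ke^{q_k}$ with real polynomials $p_k$. Write $f_A$ for its part with $k\in A$, and $\|f\|_R$ for its maximum modulus on the complex disc $|s|\le R$. Put $J(f)=\max_{j\le d}|f^{(j)}(0)|$. In every sum below, the number of terms, the degrees and the sizes $|q_k|$ are bounded in terms of $K$.

*Step 1: growth.* For each fixed $\rho>0$, there is a constant $C$, which may also depend on $\rho$, with

$$\|f\|_R\le Ce^{CR^2}\|f\|_\rho\qquad\text{for all }R>0.\tag{12}$$

We use induction on the number $m$ of terms; the case $m=0$ is trivial. Let $D$ bound the degrees, and put $h=e^{-q_m}f$. Then $h^{(D+1)}$ is a sum with $m-1$ terms. Taylor's formula and Cauchy's estimates give

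$$\|h\|_R\le C(1+R)^D\|h\|_\rho+R^{D+1}\|h^{(D+1)}\|_R .$$

By induction and Cauchy's estimates again,

$$\|h^{(D+1)}\|_R\le Ce^{CR^2}\|h^{(D+1)}\|_{\rho/2}\le Ce^{CR^2}\|h\|_\rho.$$

Multiplying by $e^{q_m}$ proves (12).

*Step 2: sign changes.* Let $\phi_{\alpha,v}$ be the normal density with mean $\alpha$ and variance $v>0$. We claim that

$$F=\sum_{k=1}^mp_k(-\partial)\phi_{\alpha_k,v_k},\qquad\deg p_k\le4,$$

has at most $6m$ sign changes. An upper bound on the number of sign changes is preserved under pointwise limits. So we may assume that $v_1>\dots>v_m$.

Then $F=\phi_{0,v_m}*(F_1+P)$, where $F_1$ has the same form with $m-1$ terms, and $P$ is a distribution of order at most four supported at $\alpha_m$. By finite differences, $P$ is a limit of step functions with five steps on intervals shrinking to $\alpha_m$. Replacing $F_1$ on such an interval by the step function adds at most six sign changes. Convolution with a Gaussian density does not increase the number of sign changes [16]. The claim follows by passing to the limit and using induction on $m$.

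*Step 3: control by derivatives.* If $m\le2K$ and $\deg p_k\le4$, then

$$\|f\|_1\le CJ(f).\tag{13}$$

Otherwise there are such sums $f_\nu$ with $\|f_\nu\|_1=1$ and $J(f_\nu)\to0$. By (12) and Montel's theorem, a subsequence converges locally uniformly to an entire function $f\ne0$ with $J(f)=0$ and $|f(s)|\le Ce^{C|s|^2}$.

Fix a large $\sigma$. Then $f_\nu(i\omega)e^{-\sigma^2\omega^2/2}$ is the Fourier transform of a function $F_\nu$ of the form in Step 2. By dominated convergence in the inversion formula, $F_\nu$ converges pointwise to a nonzero real Schwartz function $F$, whose transform is $f(i\omega)e^{-\sigma^2\omega^2/2}$.

The function $F$ has at most $6m\le d$ sign changes. Since $J(f)=0$, it is orthogonal to all polynomials of degree at most $d$. But one such polynomial has the same sign pattern as $F$, a contradiction.

*Step 4: splitting at a fixed distance.* If $|q_k-q_l|\ge1/(2K)$ for all $k\in B$ and $l\notin B$, then

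$$\|f_B\|_1\le C\|f\|_1.\tag{14}$$

Let $D_q=\partial-q'$. This operator maps sums to sums. It lowers the degree of a term with exponent $q$, and raises the other degrees by at most one. Hence any sum is annihilated by a product of a bounded number of the operators $D_{q_k}$, with multiplicities that depend only on the bounds for the degrees and the number of terms. By (12) and Cauchy's estimates, $\|D_qh\|_1\le C\|h\|_1$ for every sum $h$.

We claim the reverse inequality $\|h\|_1\le C\|D_qh\|_1$ when all exponents of $h$ are at distance at least $1/(2K)$ from $q$. After multiplying by $e^{-q}$, we may take $q=0$. Let $\mathcal D$ be a product as above that annihilates $h$. Each of its factors is injective on polynomials, because its exponent is nonzero. So $\mathcal D1\ne0$, and $\|\mathcal D1\|_1\ge1/C$ by compactness of the set of allowed exponents. Therefore

$$|h(0)|\le C\|\mathcal D(h(0)-h)\|_1\le C\|h(0)-h\|_1\le C\|h'\|_1 .$$

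Since $\|h\|_1\le|h(0)|+\|h'\|_1$, the claim follows.

Now let $\mathcal D$ be a product of operators $D_{q_l}$, $l\notin B$, that annihilates $f-f_B$. Applying the claim to each factor gives

$$\|f_B\|_1\le C\|\mathcal Df_B\|_1=C\|\mathcal Df\|_1\le C\|f\|_1.$$

*Step 5: induction over scales.* Let $m\le2K$, $\deg p_k\le4$, $|q_k|\le1$ and $0<\gamma\le2$. Suppose that $|q_k-q_l|\ge\gamma$ for all $k\in A$ and $l\notin A$. We show by induction on $m$ that

$$|f_A(0)|\le C\gamma^{-d}\|f\|_1.\tag{15}$$

This is trivial if $A$ or its complement is empty. Otherwise $\rho:=\max_k|q_k-q_1|$ lies in $[\gamma/2,2]$. Put $h(s)=(e^{-q_1}f)(s/\rho)$. By (13) and Cauchy's estimates,

$$\|h\|_1\le CJ(h)\le C\rho^{-d}\|f\|_1.$$

The sizes of the exponents of $h$ lie in $[0,1]$ and include both $0$ and $1$. So they have a gap of length at least $1/(2K)$. Split $h$ at this gap into two sums, each with fewer terms. By (14), each has norm at most $C\|h\|_1$. Within each, the terms in $A$ are at distance at least $\gamma/\rho$ from the others. The induction hypothesis gives

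$$|f_A(0)|=|h_A(0)|\le C(\rho/\gamma)^d\rho^{-d}\|f\|_1,$$

which is (15).

Under the hypotheses of the proposition, $|q_k|\le1$, and $|q_k-q_l|\ge\gamma$ between $A$ and its complement. The proposition now follows from (15) and (13). ∎

**Remark.** For fixed $K$, the inequality of Proposition 1 and the property defining $c_0$ in Lemma 6 are first-order statements about real numbers. Valid constants for them, and hence a valid $C_K$, can therefore be computed by quantifier elimination.
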